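\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[tmargin=1.5in,bmargin=1.5in,rmargin=1.5in,lmargin=1.5in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Positive definiteness along the entire thresholding path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hard-thresholding a positive definite matrix at an increasing level produces a path of matrices which ends at its diagonal. This path is known to stay in the positive definite cone for diagonally dominant matrices and for matrices supported on a tree. In this paper we ask how strongly correlated an $n\times n$ matrix can be if its entire path stays in the cone. We assume throughout that the nonzero elements above the diagonal have distinct magnitudes, a generic condition without which all the correlations can be close to $1$. We prove that the supremum, over such matrices, of the largest eigenvalue of the associated correlation matrix is $(8\pi^2+o(1))\,n/\log^2 n$. Thus, in high dimension, every generic covariance matrix whose first standardized principal component explains a fixed fraction of the variance loses positive definiteness at some level. The nearly extremal matrices that we construct have very unequal diagonal elements. When the diagonal elements are at most $1$, we prove that a path which stays in the cone forces sparsity: each row has at most $\exp(C\log^3(2/\eta))$ elements larger than $\eta\in(0,1]$ in magnitude, where $C$ is an absolute constant.
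\end{abstract}
\ \\
{\small{\em AMS subject classification\/}: Primary: 15B48, Secondary: 05C50, 15A42}

\section{Introduction}

Hard-thresholding is a standard way of obtaining a sparse estimate of a covariance matrix \cite{BL}. Given a real symmetric matrix $A=(a_{ij})$ and a level $\eta\ge0$, let $A_\eta$ be the matrix obtained by setting to zero every off-diagonal element with $|a_{ij}|\le\eta$. The level is usually chosen from the data, so one works with the whole \emph{thresholding path} $(A_\eta)_{\eta\ge0}$. The levels at which positive definiteness fails then have to be located and avoided (see \cite[Section 2.4]{FLL}).

Guillot and Rajaratnam \cite{GR1} began the algebraic study of this operation. They showed that a connected pattern of nonzero elements guarantees positive definiteness after thresholding only if it is a tree. They also observed that the entire path stays in the cone for trees and for diagonally dominant matrices, and showed that diagonal dominance is not necessary for surviving thresholding by a given graph. Their later paper \cite{GR2} treats soft-thresholding and gives sufficient conditions in terms of the condition number. Damase and Pascoe \cite{DP} recently studied thresholding functions which preserve positivity on all correlation matrices of a given rank. The negative results in these papers say that \emph{some} matrix loses positivity. They leave open the possibility that many dense, strongly correlated matrices retain it at every level. We therefore ask: how strongly correlated can a matrix be if its entire thresholding path stays in the cone?

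As a concrete example, consider
\[
A=\begin{pmatrix}10&8&8\\8&10&8\\8&8&10\end{pmatrix},\qquad
B=\begin{pmatrix}10&9&8\\9&10&7\\8&7&10\end{pmatrix}.
\]
Both matrices are positive definite. The path of $A$ jumps from $A$ to its diagonal, and the same happens for a matrix with equal correlations in any dimension. This is an effect of the ties. The path of $B$ removes one pair of elements at a time, and $\det B_7<0$. We say that a symmetric matrix has \emph{no ties} if the nonzero numbers among the $|a_{ij}|$, $i<j$, are distinct. This holds almost surely whenever these elements have a joint density. Our object of study is the class
\[
\cL_n=\{A\in M_n(\mathbb R) \text{ symmetric}: A \text{ has no ties, and } A_\eta>0 \text{ for every }\eta\ge0\}.
\]
For $A>0$, write $\sigma_i=\sqrt{a_{ii}}$ and let $R(A)=(r_{ij})$, $r_{ij}=a_{ij}/(\sigma_i\sigma_j)$, be its correlation matrix. The ratio $\lmax(R(A))/n$ is the fraction of the variance explained by the first standardized principal component. Our main theorem determines how large it can be. All logarithms are natural.

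\begin{theorem}\label{th_main}
As $n\to\infty$,
\[
\sup_{A\in\cL_n}\lmax(R(A))=(8\pi^2+o(1))\,\frac{n}{\log^2 n}.
\]
Moreover, there are matrices in $\cL_n$ all of whose correlations are at least $(8\pi^2-o(1))/\log^2 n$.
\end{theorem}

The upper bound says that, for large $n$, \emph{every} matrix with no ties and with sufficiently strong correlations loses positive definiteness at some level. The lower bound says that the class $\cL_n$ is nevertheless far larger than the known examples suggest. Diagonally dominant matrices, trees, and indeed all matrices which survive thresholding by every graph have $\lmax(R(A))<3$ (Proposition \ref{prop_graphs}). The upper bound rests on two sparsity estimates which do not involve the dimension.

\begin{theorem}\label{th_sparse}
There is an absolute constant $C$ such that the following hold for every $n$, every $A\in\cL_n$ and every index $v$.
\begin{enumerate}
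\item If the diagonal elements of $A$ are at most $1$ and $0<\eta\le1$, then at most $\exp(C\log^3(2/\eta))$ indices $x$ satisfy $|a_{vx}|>\eta$.
\item If $0<\rho\le1$, then at most $\exp(C/\sqrt\rho)$ indices $x$ satisfy both $\sigma_x\ge\sigma_v$ and $|r_{vx}|>\rho$.
\end{enumerate}
\end{theorem}

By Theorem \ref{th_main}, the exponent in the second part has the right order as $\rho\to0$. We do not know the right order in the first part.

These results have a classical analogue. For a Toeplitz matrix with decreasing elements, the thresholding path corresponds to the partial sums of a cosine series. Helson \cite{Helson} proved Steinhaus's conjecture that a trigonometric series with nonnegative partial sums has coefficients tending to zero; see \cite{Belov,Katznelson} for further work. Theorem \ref{th_sparse} is a statement of this kind for matrices with no translation structure.

Our proofs use several existing ideas. The compression of a Hadamard power in Lemma \ref{lem_paths} is adapted from Jin, Milojevi\'c, Tomon and Zhang \cite{JMTZ}, who showed that graphs whose least eigenvalue is small in magnitude are close to unions of cliques. Their matrices are fixed by Hadamard powers. Ours are not, and the thresholding path supplies a substitute. The obstruction in Lemma \ref{lem_chain}, a vertex joined to half of a clique, is classical and also appears in \cite{JMTZ}. The logarithm and the factor $\pi$ come from triangular truncation \cite{KP,Mathias}. Lemma \ref{lem_factor} is a form of the known square root factorization of the triangular matrix of ones (see \cite{FHU}), and Lemma \ref{lem_fourier} is a weighted version of the matching lower bound.

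The paper is organized as follows. Section \ref{sec_prelim} collects notation and elementary facts. Section \ref{sec_constr} constructs the nearly extremal matrices. Section \ref{sec_bounded} treats matrices with bounded diagonal, and Section \ref{sec_general} removes this restriction and completes the proof of Theorem \ref{th_main}.

\section{Preliminaries}\label{sec_prelim}

The letters $C$ and $c$ denote positive absolute constants whose values may change from line to line.

\subsection{Graph theory}

For a graph $G$ on the indices of $A$, the matrix $A_G$ keeps the diagonal of $A$ and the elements indexed by edges of $G$, and is zero elsewhere. Let $\Gamma_\eta(A)$ be the graph whose edges are the pairs $\{i,j\}$ with $|a_{ij}|>\eta$. Thus $A_\eta=A_G$ for $G=\Gamma_\eta(A)$. A \emph{clique} is any set of pairwise adjacent vertices. Three distinct vertices form an \emph{induced path} if they span exactly two edges. A graph has no induced path on three vertices if and only if it is a disjoint union of cliques.

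\subsection{Linear algebra}

We write $A>0$ for positive definite and $A\ge0$ for positive semidefinite matrices, $A[S]$ for the principal submatrix indexed by $S$, and $\|A\|_F$ for the Frobenius norm. The Hadamard product and its powers are denoted by $A\circ B$ and $A^{\circ k}$. By the Schur product theorem \cite{HJ}, this product preserves positive definiteness and semidefiniteness. In particular, $0\le P\le B$ implies $P^{\circ k}\le B^{\circ k}$.

Let $B>0$ and $v\notin I$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq_cs}
\Big(\sum_{x\in I}b_{vx}h_x\Big)^2\le b_{vv}\,h^tB[I]h\qquad(h\in\mathbb R^I).
\end{equation}
If $B[I]$ is diagonal, then taking its Schur complement gives
\begin{equation}\label{eq_bessel}
\sum_{x\in I}\frac{b_{vx}^2}{b_{vv}b_{xx}}<1.
\end{equation}

The union of the classes $\cL_n$ is closed under taking principal submatrices and positive multiples, under thresholding at any level, and under changing the sign of a row and the corresponding column. It is also closed under $A\mapsto A\circ A$, since $(A\circ A)_{\eta^2}=A_\eta\circ A_\eta$. We use these facts freely.

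For comparison with Theorem \ref{th_main}, we record what happens if every graph is allowed.

\begin{proposition}\label{prop_graphs}
If $A_G>0$ for every graph $G$, then $\lmax(R(A))<3$.
\end{proposition}
\begin{proof}
Let $x$ be a unit vector with nonnegative coordinates, and let $\varepsilon_i$ be independent uniform signs. Let $G$ consist of the pairs with $\varepsilon_i\varepsilon_jr_{ij}<0$. Evaluate the quadratic form of $R(A)_G$ at $(\varepsilon_ix_i)$ and take expectations. We obtain $1-\frac12\sum_{i\ne j}|r_{ij}|x_ix_j>0$, and the result follows.
\end{proof}

\section{Strongly correlated matrices which retain positive definiteness}\label{sec_constr}

We begin with the lower bound. The variances will be chosen so that the path removes one variable at a time. The correlations must then be such that every initial segment of a row is compatible with the preceding principal submatrix. The following lemma provides the building block.

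\begin{lemma}\label{lem_factor}
For every $q\ge1$, there are unit vectors $\psi_1,\dots,\psi_q$ and vectors $\zeta_1,\dots,\zeta_{q+1}$ in a Euclidean space such that
\begin{enumerate}
\item $\ip{\psi_x}{\psi_y}$ is a nonnegative, nonincreasing function of $|x-y|$;
\item $\ip{\zeta_j}{\psi_x}$ equals $1$ if $x\ge j$, and $0$ otherwise;
\item $\|\zeta_j\|\le 2+\pi^{-1}\log q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $c_k=4^{-k}\binom{2k}{k}$ be the Taylor coefficients of $(1-z)^{-1/2}$. They decrease, they satisfy $\sum_{k=0}^dc_kc_{d-k}=1$, and $c_k^2\le1/(\pi k)$ for $k\ge1$. Hence $\gamma=\sum_{k<q}c_k^2\le2+\pi^{-1}\log q$. Define vectors in $\ell^2(\mathbb Z)$ by
\[
\psi_x(t)=c_{x-t}/\sqrt\gamma\quad(0\le x-t<q),\qquad \zeta_j(t)=\sqrt\gamma\,c_{t-j}\quad(j\le t\le q),
\]
with all other coordinates zero. Then $\ip{\psi_x}{\psi_{x+d}}=\gamma^{-1}\sum_{k<q-d}c_kc_{k+d}$, which gives (1). The convolution identity gives (2), and $\|\zeta_j\|\le\gamma$ gives (3).
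\end{proof}

\begin{theorem}\label{th_lower}
Let $0<\epsilon<1/10$. For every sufficiently large $n$, there is a matrix in $\cL_n$ all of whose correlations are at least $8\pi^2(1-6\epsilon)^2/\log^2n$.
\end{theorem}
\begin{proof}
Put $b=8\pi^2(1-6\epsilon)^2/\log^2n$ and $\beta=\sqrt2\,\epsilon(1-5\epsilon)$. Let $b_l=b(1+\epsilon)^l$, and let $J$ be the largest integer with $b_J\le\epsilon^4$. For $1\le l\le J$, set
\[
s_l=b_l-b_{l-1}=\epsilon b_{l-1},\qquad q_l=\big\lfloor\exp\big(\pi\beta/\sqrt{b_{l-1}}-2\pi\big)\big\rfloor\ge1.
\]
Let $\psi^{l}_x$ and $\zeta^{l}_j$ be given by Lemma \ref{lem_factor} with $q=q_l$, so that $\|\zeta^l_j\|\le\beta/\sqrt{b_{l-1}}$. We have $J\to\infty$ and $J=O(\log\log n)$, and $\sum_{l\ge0}(1+\epsilon)^{-l/2}\ge2/\epsilon$. Therefore $N=q_1\cdots q_J$ satisfies
\[
\log N\ge\frac{\pi\beta}{\sqrt b}\sum_{l=0}^{J-1}(1+\epsilon)^{-l/2}-7J\ge\Big(\frac{1-5\epsilon}{1-6\epsilon}-o(1)\Big)\log n .
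\]
Thus $N\ge n$ for large $n$, and it suffices to construct a matrix in $\cL_N$ with all correlations at least $b$.

\emph{Step 1: the correlations.} The indices will be the sequences $x=(x_1,\dots,x_J)$ with $1\le x_l\le q_l$, in lexicographic order. Write $x_{<l}=(x_1,\dots,x_{l-1})$, and attach orthonormal vectors $e(x_{<l})$ to these prefixes. Define
\[
\phi_x=\sqrt b\ \oplus\ \bigoplus_{l=1}^J\sqrt{s_l}\;e(x_{<l})\otimes\psi^l_{x_l}.
\]
Then $\|\phi_x\|^2=b_J\le\epsilon^4$. Put $r_{xx}=1$, and $r_{xy}=\ip{\phi_x}{\phi_y}$ for $x\ne y$. If $x$ and $y$ first differ in coordinate $l$, then
\begin{equation}\label{eq_rxy}
r_{xy}=b_{l-1}+s_l\ip{\psi^l_{x_l}}{\psi^l_{y_l}}\in[b,1).
\end{equation}

\emph{Step 2: truncated rows.} We claim that for all $z\le y$ there is a vector $\xi$ with $\|\xi\|<1$ such that
\begin{equation}\label{eq_xi}
\ip{\xi}{\phi_x}=r_{xy}\quad(x<z),\qquad \ip{\xi}{\phi_x}=0\quad(z\le x<y).
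\end{equation}
If $z=y$, take $\xi=\phi_y$. Otherwise, let $l$ be the first coordinate in which $z$ and $y$ differ. Let $P=\{x:x_{<l}=y_{<l}\}$, which is an interval containing $z$ and $y$. For $u\in P$, put
\[
\chi_u=\bigoplus_{k=l}^Js_k^{-1/2}\,e(u_{<k})\otimes\zeta^k_{j_k},\qquad j_k=u_k+1\ \ (k<J),\quad j_J=u_J,
\]
with the other components zero. Then $x\mapsto\ip{\chi_u}{\phi_x}$ is the indicator function of $\{x\in P:x\ge u\}$, and
\[
\|\chi_u\|^2\le\frac{\beta^2}{\epsilon}\sum_{k\ge l}\frac1{b_{k-1}^{2}}\le\frac{\beta^2(1+\epsilon)^2}{2\epsilon^2b_{l-1}^2}=\Big(\frac{(1-5\epsilon)(1+\epsilon)}{b_{l-1}}\Big)^2.
\]
Let $f(x)=r_{xy}-b_{l-1}$ if $x\in P$ and $x<z$, and let $f(x)=0$ otherwise. By \eqref{eq_rxy} and Lemma \ref{lem_factor}(1), $f$ takes values in $[0,s_l]$ and is nondecreasing before $z$. Hence $f(x)=\sum_{u\in P}d_u\ip{\chi_u}{\phi_x}$ for coefficients with $\sum|d_u|\le2s_l$. Finally, let $\phi'_y$ be $\phi_y$ with its components $l,\dots,J$ set to zero. Then $\ip{\phi'_y}{\phi_x}$ equals $r_{xy}$ for $x\notin P$, and $b_{l-1}$ for $x\in P$. It follows that
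\[
\xi=\phi'_y-b_{l-1}\chi_z+\sum_{u\in P}d_u\chi_u
\]
satisfies \eqref{eq_xi}. Moreover, $\|\xi\|\le\epsilon^2+(1+2\epsilon)(1+\epsilon)(1-5\epsilon)<1$. This proves the claim.

\emph{Step 3: the variances.} Number the indices $1,\dots,N$ in order, and put $\sigma_i=b^{3^i}$ and $a_{ij}=\sigma_i\sigma_jr_{ij}$. By \eqref{eq_rxy},
\[
a_{12}>a_{13}>a_{23}>a_{14}>a_{24}>a_{34}>\dots>0.
\]
So $A$ has no ties. Each $A_\eta$ keeps, for some $z\le y$, all elements among the indices $x<y$, the elements $a_{xy}$ with $x<z$, and no other off-diagonal elements. Its correlation matrix is therefore the direct sum of an identity matrix and a matrix indexed by $\{x\le y\}$. By \eqref{eq_xi}, the latter is the Gram matrix of the vectors $\phi_x$ ($x<y$) and $\xi$, plus a positive diagonal matrix. Hence $A_\eta>0$.
\end{proof}

{\it Remarks:}
\begin{enumerate}
\item Testing $R(A)$ on the vector of ones and letting $\epsilon\to0$ gives the lower bounds in Theorem \ref{th_main}.
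\item All elements of $A$ are nonzero, so $A$ is an interior point of $\cL_n$. The examples thus fill a set of positive measure.
\end{enumerate}

\section{Thresholding of matrices with bounded diagonal}\label{sec_bounded}

The examples above have very unequal variances. In this section we prove Theorem \ref{th_sparse}(1), which shows that this cannot be avoided. We need two lemmas. In both of them, the matrix is assumed to have nonnegative elements and diagonal elements at most $1$, and $0<\eta\le1$. The first lemma says that if almost all the nonzero elements are nearly equal, then there are few induced paths.

\begin{lemma}\label{lem_paths}
Let $B\in\cL_m$ be as above, and suppose that its nonzero off-diagonal elements exceed $\eta$. Let $d\ge1$ and $k\ge2$ be integers. Suppose that at most $(\eta^2/d)^km^2$ ordered pairs $(x,y)$ satisfy $x=y$ or $b_{xy}>1.1\eta$. Then three independent uniformly random indices form an induced path in $\Gamma_0(B)$ with probability at most
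\[
\frac6\eta\Big(\frac{11}{12}\Big)^k+\frac{1200}{d\eta^2}.
\]
\end{lemma}
\begin{proof}
Let $P=(p_{xy})$ be the part of the spectral decomposition of $B$ corresponding to its $d$ largest eigenvalues (so $P=B$ if $d\ge m$). Then $0\le P\le B$. Since $\tr B\le m$, the remaining eigenvalues are at most $m/d$, and so $\|B-P\|_F^2\le m^2/d$. Thus the proportion of pairs with $|b_{xy}-p_{xy}|>\eta/20$ is at most $400/(d\eta^2)$.

We next bound the diagonal of $P$. Let $\Lambda=\min(1,1.1\eta)$ and average along the thresholding path:
\[
M=\int_0^\Lambda(k-1)s^{k-2}B_s\,ds .
\]
Then $M\ge0$ and $\tr M\le m\Lambda^{k-1}$. The off-diagonal elements of $M$ are $b_{xy}\min(b_{xy},\Lambda)^{k-1}$. So $M$ agrees with $B^{\circ k}$ outside the exceptional pairs in the statement. Both matrices have elements in $[0,1]$, and therefore $\|B^{\circ k}-M\|_F\le(\eta^2/d)^{k/2}m$. Let $\Pi$ be the orthogonal projection onto the range of $P^{\circ k}$. Its rank is at most $d^k$. Since $P^{\circ k}\le B^{\circ k}$,
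\begin{align*}
\sum_xp_{xx}^k=\tr(\Pi P^{\circ k})&\le\tr(\Pi M)+\|\Pi\|_F\,\|B^{\circ k}-M\|_F\\
&\le m(\Lambda^{k-1}+\eta^k)\le\frac{2m}{\eta}(1.1\eta)^k .
\end{align*}
Hence the proportion of indices with $p_{xx}>1.2\eta$ is at most $(2/\eta)(11/12)^k$.

Now let $x,y,z$ be an induced path with middle vertex $y$. Suppose that its three diagonal elements in $P$ are at most $1.2\eta$, and that $P$ is within $\eta/20$ of $B$ on its three pairs. Then the quadratic form of $P[\{x,y,z\}]$ at $(1,-\sqrt2,1)$ is at most $(4.8-3.8\sqrt2+0.1)\eta<0$, which is impossible. A union bound over the three indices and the three pairs completes the proof.
\end{proof}

The second lemma limits the number of variables that the path can remove one after the other from a clique.

\begin{lemma}\label{lem_chain}
Let $A\in\cL_n$ be as above, and let $x_1,\dots,x_J$ be a clique in $\Gamma_\eta(A)$. Suppose that, for each $i\le J-2$, every element $a_{x_ix_j}$ with $j>i$ is smaller than every off-diagonal element of $A[\{x_{i+1},\dots,x_J\}]$. Then $J<92\eta^{-4}$.
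\end{lemma}
\begin{proof}
For $i\le J-1$, let $\beta_i\in(0,1)$ be the least off-diagonal element of $A[\{x_i,\dots,x_J\}]$. Then $\beta_i\le a_{x_ix_j}<\beta_{i+1}$ whenever $i\le J-2$ and $j>i$. Put $s=\lceil4\eta^{-2}\rceil$. Suppose $i+2s\le J-1$, and let $I=\{x_{i+1},\dots,x_{i+2s}\}$.

Since there are no ties, there is a level $t<\beta_{i+1}$ at which exactly $s$ of the elements $a_{x_ix}$, $x\in I$, survive. At this level $A_t[I]=A[I]$. Let $h_x=1$ for the $s$ surviving positions, and $h_x=-1$ for the others. Since $\sum h_x=0$, inequality \eqref{eq_cs} for $A_t$ gives
\[
s^2\eta^2\le\sum_{x,y\in I}h_xh_y(a_{xy}-\beta_{i+1})\le2s+4s^2(\beta_{i+2s}-\beta_{i+1}).
\]
Thus $\beta_{i+2s}-\beta_i\ge\eta^2/8$. It follows that $\lfloor(J-2)/(2s)\rfloor<8\eta^{-2}$. As $s\le5\eta^{-2}$, we obtain $J<2+90\eta^{-4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_sparse}(1)]
Replacing $A$ by $A\circ A$ and $\eta$ by $\eta^2$, we may assume that $A$ has nonnegative elements. Let $\Delta(\eta)$ be one plus the maximum degree of $\Gamma_\eta(A)$, so that $\Delta(\eta)=1$ for $\eta\ge1$. It suffices to prove
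\begin{equation}\label{eq_rec1}
\Delta(\eta)\le\exp\big(C\log^2(2/\eta)\big)\,\Delta(1.1\eta)\qquad(0<\eta\le1),
\end{equation}
since the theorem follows after $O(\log(2/\eta))$ iterations.

Put $N=\lceil100\eta^{-6}\rceil$. Choose integers $2N^2\le d\le(2/\eta)^C$ and $2\le k\le C\log(2/\eta)$ for which the probability bound in Lemma \ref{lem_paths} is at most $1/(4N^7)$. Let $S$ be the set of neighbors of a vertex $v$ in $\Gamma_\eta(A)$, and let $m=|S|$. We shall derive a contradiction from
\[
m\ge(d/\eta^2)^k\,\Delta(1.1\eta),
\]
and this will prove \eqref{eq_rec1}. Under this assumption $m\ge2N^2$, and Lemma \ref{lem_paths} applies to $A_t[S]$ for every $t\ge\eta$.

List the edges of $\Gamma_\eta(A[S])$ in increasing order of their elements. Divide the list into at most $N^4$ consecutive groups, each with at most $m^2/N^4$ edges. Let $G_l$ be the graph which remains when the first $l$ groups are deleted, for $l\ge0$. Since there are no ties, each $G_l$ equals $\Gamma_t(A[S])$ for some $t\ge\eta$. The last of these graphs has no edges.

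Choose $N$ independent uniformly random elements of $S$. Each of the following events has probability at most $1/4$.
\begin{itemize}
\item Two of them coincide. This has probability at most $N^2/(2m)$.
\item Three of them form an induced path in some $G_l$. This has probability at most $N^4\cdot N^3/(4N^7)$.
\item Four distinct ones form two disjoint edges in the same group. There are at most $N^4/8$ choices of two disjoint pairs of positions, and each succeeds with probability at most $2/N^4$.
\end{itemize}
Hence there is a set $X\subset S$ of size $N$ on which every $G_l$ induces a disjoint union of cliques, and which contains no two disjoint edges from the same group.

Apply \eqref{eq_bessel} to $A_\eta$, to $v$, and to one vertex from each component of $G_0$ on $X$. We find that there are fewer than $\eta^{-2}$ components. So $X$ contains a clique $Y$ of $G_0$ with $|Y|>100\eta^{-4}$.

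Let $Y'\subset Y$ have at least four vertices, and let $l$ be the first index such that $Y'$ is not a clique of $G_l$. The edges between different components of $G_l$ on $Y'$ all belong to the $l$-th group, so no two of them are disjoint. Hence the components cannot be divided into two sides with at least two vertices each. This forces one component to have $|Y'|-1$ vertices. The elements joining the remaining vertex to this component are smaller than all the off-diagonal elements within it.

Starting from $Y$, remove such a vertex repeatedly until three vertices remain. The removed vertices in order, followed by two of the last three, satisfy the hypothesis of Lemma \ref{lem_chain} with $J=|Y|-1>99\eta^{-4}$. This is the desired contradiction.
\end{proof}

\begin{corollary}\label{cor_corr}
For $n\ge2$, the supremum of $\lmax(A)$ over the matrices $A\in\cL_n$ with unit diagonal lies between $c\,n^{0.69}$ and $Cn\exp(-c\log^{1/3}n)$.
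\end{corollary}
\begin{proof}
By Theorem \ref{th_sparse}(1), the absolute row sums of $A$ are at most $n\eta+\exp(C\log^3(2/\eta))$. For large $n$, choose $\eta$ so that the second term equals $\sqrt n$. This gives the upper bound.

For the lower bound we use a classical theorem \cite[Chapter V, \S2]{Zygmund}: the partial sums of $\sum_{k\ge1}k^{-\alpha}\cos k\theta$ are uniformly bounded below if $\alpha_0<\alpha<1$, where $\alpha_0=0.308\ldots$ is the Littlewood--Salem--Izumi constant. Take $\alpha=0.31$, and let $-K\le0$ be such a bound. Let $T$ have unit diagonal and $t_{ij}=\epsilon|i-j|^{-\alpha}$ for $i\ne j$, where $\epsilon=1/(4K+4)$. Every banded truncation of $T$ is a Toeplitz matrix whose symbol is at least $1-2K\epsilon$. Adding any symmetric part of the next pair of diagonals changes the eigenvalues by at most $2\epsilon$, so they remain at least $1/2$. Hence a sufficiently small perturbation of the off-diagonal elements which breaks the ties belongs to $\cL_n$. Finally, $\lmax(T)\ge\epsilon(n-1)n^{-0.31}$.
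\end{proof}

\section{Thresholding of arbitrary positive definite matrices}\label{sec_general}

We now allow arbitrary variances. The plan is to find a set $I$ and an index $v$ such that the path removes the elements joining $v$ to $I$ while leaving $A[I]$ almost intact. To describe the resulting inequalities, let $Q\ge0$ be an $m\times m$ matrix and let $w\in\mathbb R^m$. We say that $Q$ \emph{dominates $w$ with error $\delta$} if
\begin{equation}\label{eq_dom}
\Big(\sum_{x=1}^jw_xh_x\Big)^2\le h^tQh+\delta^2\|h\|_1^2\qquad(h\in\mathbb R^m,\ 1\le j\le m).
\end{equation}

\begin{lemma}\label{lem_classes}
Let $A\in\cL_n$, let $v$ be an index, and let $0<\rho\le1$. The set $\{x\ne v:\sigma_x\ge\sigma_v\}$ has a partition $V_0,V_1,\dots,V_p$ with $p\le108\rho^{-4}$ and with the following properties.
\begin{enumerate}
\item At most $\exp(C\log^3(2/\rho))$ indices $x\in V_0$ satisfy $|r_{vx}|>\rho$.
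\item If $i\ge1$ and $I\subset V_i$ is listed in nonincreasing order of $|a_{vx}|$, then $R(A)[I]$ dominates $(r_{vx})_{x\in I}$ with error $\rho/20$.
\end{enumerate}
\end{lemma}
\begin{proof}
Normalize so that $\sigma_v=1$. Put $\delta=\rho/20$, $\tau_0=\delta^{-4}$ and $\tau_{l}=\tau_{l-1}^{3/2}$. Let $W_0=\{x\ne v:1\le\sigma_x\le\tau_0\}$, and let $W_l=\{x:\tau_{l-1}<\sigma_x\le\tau_l\}$ for $l\ge1$. Take $V_1,\dots,V_p$ to be those $W_l$, $l\ge1$, which contain an index with $|r_{vx}|>\rho$. Let $V_0$ be the union of the others.

The matrix $\tau_0^{-2}A[W_0\cup\{v\}]$ has diagonal elements at most $1$. Theorem \ref{th_sparse}(1), applied to it with $\eta=\rho\tau_0^{-2}$, proves (1).

To prove (2), let $I\subset W_l$ with $l\ge1$. Since there are no ties, each initial segment of $(a_{vx})_{x\in I}$ is exactly what survives of this vector at some level $t\le\tau_l$. An element of $A[I]$ which is deleted at that level has $|r_{xy}|\le\tau_l/\tau_{l-1}^2\le\delta^2$. So \eqref{eq_dom} follows from \eqref{eq_cs}, applied to $R(A_t)$.

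It remains to bound $p$. Use every third one of the sets $V_1,\dots,V_p$, in increasing order of the variances. We obtain indices $x_1,\dots,x_k$, with $k\ge p/3$, such that
\[
|r_{vx_i}|>\rho,\qquad\sigma_{x_1}>\tau_0,\qquad\sigma_{x_{i+1}}>\sigma_{x_i}^2 .
\]
Fix $j\ge2$ and threshold at the level $\sigma_{x_{j-1}}^2$. All off-diagonal elements among $x_1,\dots,x_{j-1}$ are deleted. By \eqref{eq_bessel}, the correlations $r_{x_ix_j}$, $i<j$, which survive have squares summing to less than $1$. Those which are deleted have magnitude at most $1/\tau_0\le\rho^2/4$. Therefore $\sum_{i<j}|r_{x_ix_j}|\le\sqrt k+k\rho^2/4$. Now apply \eqref{eq_cs} to $R(A)$, with $h_{x_i}$ equal to the sign of $r_{vx_i}$:
\[
\rho^2k^2\le\sum_{i,j}|r_{x_ix_j}|\le k+2k\sqrt k+\rho^2k^2/2 .
\]
Thus $k\le36\rho^{-4}$, as required.
\end{proof}

The next lemma extracts information from \eqref{eq_dom} at all scales simultaneously. For $Q=(q_{xy})\ge0$ of size $m$, define
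\[
f_k=\frac1{m^2}\sum_{x,y=1}^mq_{xy}\cos\frac{2\pi k(x-y)}m\ \ge0 .
\]
In particular, $f_0$ is the mean of the elements of $Q$.

\begin{lemma}\label{lem_fourier}
Let $Q\ge0$ be an $m\times m$ matrix.
\begin{enumerate}
\item Suppose $Q$ dominates $w$ with error $\delta$. Let $\bar w$ be the mean of the $w_x$, and let $s^2=m^{-1}\sum(w_x-\bar w)^2$, with $s\ge0$. If $1\le K<m/2$ and $g_1\ge\dots\ge g_K\ge0$, then
\[
\frac{|\bar w|}\pi\sum_{k=1}^K\frac{g_k}k\le\Big(2\sum_{k=1}^Kg_k^2f_k\Big)^{1/2}+g_1\big(s+2\delta(2+\log K)\big).
\]
\item Let $k,b\ge1$ be integers with $kb<m/2$. If the elements of every $b\times b$ principal submatrix of $Q$ have mean at most $M$, then
\[
f_0+2(f_1+\dots+f_k)\le M/\cos^2(\pi kb/m).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(1) For $1\le j\le m$, we use \eqref{eq_dom} with the vector
\[
h^{j}_x=\frac2m\sum_{k=1}^Kg_k\sin\frac{\pi k(2(j-x)+1)}m .
\]
Orthogonality in $j$ gives $m^{-1}\sum_j(h^j)^tQh^j=2\sum_kg_k^2f_k$. Summation by parts gives $|\sum_kg_k\sin k\theta|\le g_1\min(K,1/|\sin(\theta/2)|)$, and so
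\begin{align*}
\|h^j\|_1&\le\frac{4g_1}m\sum_{0\le d\le(m-1)/2}\min\Big(K,\frac m{2d+1}\Big)\\
&\le\frac{4g_1}{m}\Big(K+\frac m2(1+\log K)\Big)\le2g_1(2+\log K).
\end{align*}
Taking square roots in \eqref{eq_dom} and averaging over $j$, we see that $T=m^{-1}\sum_j\sum_{x\le j}w_xh^j_x$ satisfies
\[
|T|\le\Big(2\sum_kg_k^2f_k\Big)^{1/2}+2\delta g_1(2+\log K).
\]
On the other hand, $\sum_{d=0}^{N-1}\sin(2d+1)\theta=(1-\cos2N\theta)/(2\sin\theta)$. Summing first over $j\ge x$, we obtain
\[
T=\sum_{k=1}^K\frac{g_k(\bar w-\hat w_k)}{m\sin(\pi k/m)},\qquad\hat w_k=\frac1m\sum_xw_x\cos\frac{2\pi k(x-1)}m .
\]
We have $2k\le m\sin(\pi k/m)\le\pi k$, and $\sum_k\hat w_k^2\le s^2$ by Bessel's inequality. The terms involving $\hat w_k$ therefore contribute at most $g_1s$ in magnitude. This proves (1).

(2) Average the mean of $Q[S]$ over the $m$ cyclic intervals $S$ of length $b$. The result is at most $M$, and it equals
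\[
\sum_{l\bmod m}f_l\,\Big|\frac1b\sum_{x=1}^be^{2\pi ilx/m}\Big|^2 .
\]
If $|l|\le k$, the terms of the inner sum lie within an angle $\pi kb/m$ of a common direction. The squared factor is then at least $\cos^2(\pi kb/m)$. Since $f_{-l}=f_l\ge0$, the claim follows.
\end{proof}

Constant weights $g_k$ already give the correct order of magnitude.

\begin{proof}[Proof of Theorem \ref{th_sparse}(2)]
Let $U(\rho)$ be the supremum, over all $n$, $A\in\cL_n$ and $v$, of one plus the number of indices $x\ne v$ with $\sigma_x\ge\sigma_v$ and $|r_{vx}|>\rho$. Then $U(\rho)=1$ for $\rho\ge1$. It suffices to show that, if $0<\rho\le1$ and $U(2\rho)$ is finite, then
\begin{equation}\label{eq_rec2}
U(\rho)\le\exp(C/\sqrt\rho)\,U(2\rho),
\end{equation}
since the exponents obtained by iterating form a geometric series.

Put $K=\lceil e^{13/\sqrt\rho}\rceil$ and $b=\lceil2U(2\rho)/\rho\rceil$. Take the partition of Lemma \ref{lem_classes}, fix $i\ge1$, and let $I=\{x\in V_i:|r_{vx}|>\rho\}$. We claim that $m=|I|<4Kb$. Together with the other conclusions of that lemma, this will prove \eqref{eq_rec2}.

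Suppose $m\ge4Kb$. Let $D$ be the diagonal matrix with elements $\rho/r_{vx}\in(-1,1)$, $x\in I$. Then $Q=DR(A)[I]D$ dominates the constant vector $(\rho,\dots,\rho)$ with error $\rho/20$. In any set of $b$ indices, at most $2bU(2\rho)$ ordered pairs have $|r_{xy}|>2\rho$. So every $b\times b$ principal submatrix of $Q$ has mean at most $3\rho$, and Lemma \ref{lem_fourier}(2) gives $2(f_1+\dots+f_K)\le6\rho$. Now apply Lemma \ref{lem_fourier}(1) with $g_k=1$ and $s=0$:
\[
\frac\rho\pi\log K\le\sqrt{6\rho}+\frac\rho{10}(2+\log K).
\]
This implies $\log K\le12.2/\sqrt\rho$, contrary to the choice of $K$.
\end{proof}

To obtain the constant $8\pi^2$, we repeat the argument with weights adapted to the decay that we have just proved.

\begin{proof}[Proof of Theorem \ref{th_main}]
In view of Theorem \ref{th_lower}, only the upper bound remains. For nonempty sets $S$ and $T$, let $\bar r(S,T)$ be the mean of $r_{xy}$ over $x\in S$ and $y\in T$. Let $\mu(n)\le1$ be the supremum, over $A\in\cL_n$, of the mean of all the elements of $R(A)$. Write $L=\log n$. By Theorem \ref{th_sparse}(2), with $\rho$ a suitable multiple of $L^{-2}$,
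\begin{equation}\label{eq_few}
\#\{x:\sigma_x\ge\sigma_v,\ |r_{vx}|>C/L^2\}\le\sqrt n\qquad\text{for every }v.
\end{equation}
Hence $\kappa=\limsup_n\mu(n)\log^2n$ is finite. We first show that $\kappa\le8\pi^2$.

\emph{Step 1: choice of $v$.} Assume $\kappa>0$. Take a sequence of matrices $A\in\cL_n$, with $n\to\infty$, such that $R(A)$ has mean $(\kappa+o(1))/L^2$. Let $X$ consist of $\lfloor n/2\rfloor$ indices with the smallest variances, and let $Y$ be its complement. The means $\bar r(X,X)$ and $\bar r(Y,Y)$ are at most $(\kappa+o(1))/L^2$, by the definition of $\kappa$. So is $\bar r(X,Y)$, by the Cauchy--Schwarz inequality. The overall mean is an average of these three numbers with weights bounded away from zero, so each of them is $(\kappa+o(1))/L^2$. We can thus choose $v\in X$ such that
\begin{equation}\label{eq_v}
L^2\,\bar r(v,Y)\ge\kappa-o(1),\qquad L^2\,\bar r(Y,Y)\ge\kappa-o(1).
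\end{equation}
Apply Lemma \ref{lem_classes} with $\rho=L^{-3}$, and put $Y_i=Y\cap V_i$. Call $Y_i$ \emph{large} if $|Y_i|\ge n/L^{20}$.

\emph{Step 2: an inequality for each large class.} We claim that, uniformly over the large $Y_i$,
\begin{equation}\label{eq_key}
\frac{\big(L^2\,\bar r(v,Y_i)\big)^2}{16\pi^2}+L^2\,\bar r(Y_i,Y_i)\le\frac32\kappa+o(1).
\end{equation}
If $Y_i$ is large, then $\log|Y_i|\sim L$, so $L^2\bar r(Y_i,Y_i)\le\kappa+o(1)$. For $i=0$, Lemma \ref{lem_classes}(1) gives $\bar r(v,Y_0)=O(L^{-3})$, and \eqref{eq_key} follows.

Now let $i\ge1$. Put $m=|Y_i|$, $Q=R(A)[Y_i]$ and $w=(r_{vx})_{x\in Y_i}$, ordered as in Lemma \ref{lem_classes}. Then $Q$ dominates $w$ with error $\delta=L^{-3}/20$. By \eqref{eq_few}, both $\bar w$ and $s$ are $O(L^{-2})$. Set
\[
K=\lfloor m/L\rfloor,\qquad\ell=\log K\sim L,\qquad g_k=\log^3(K/k).
\]
For $0\le u\le\ell$, apply Lemma \ref{lem_fourier}(2) with $k=\lfloor Ke^{-u}\rfloor$ and $b=\lceil e^u\rceil$. Since $kb\le2m/L$, we obtain, uniformly in $u$,
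\[
2\sum_{1\le k\le Ke^{-u}}f_k\le(1+o(1))\,\mu(\lceil e^u\rceil)-f_0 .
\]
Multiply by $6u^5$ and integrate over $[0,\ell]$. Recall that $\limsup_{u\to\infty}u^2\mu(\lceil e^u\rceil)\le\kappa$ and $f_0=\bar r(Y_i,Y_i)=O(L^{-2})$. Hence
\begin{align*}
2\sum_{k=1}^Kg_k^2f_k&\le(1+o(1))\int_0^\ell6u^5\mu(\lceil e^u\rceil)\,du-f_0\ell^6\\
&\le\Big(\frac32\kappa-L^2f_0+o(1)\Big)L^4 .
\end{align*}
Also, $\sum_kg_k/k\ge\int_1^K\log^3(K/t)\,dt/t=\ell^4/4$. The last term in Lemma \ref{lem_fourier}(1) is $O(L^3\cdot L^{-2})=O(L)$. That lemma therefore gives
\[
\frac{|\bar w|\,\ell^4}{4\pi}\le\Big(\frac32\kappa-L^2f_0+o(1)\Big)^{1/2}L^2+O(L).
\]
Dividing by $L^2$ and squaring proves \eqref{eq_key}.

\emph{Step 3: averaging.} Let $Y'$ be the union of the large classes. There are $O(L^{12})$ classes, so $|Y\setminus Y'|=O(n/L^8)$, and \eqref{eq_v} remains true with $Y'$ in place of $Y$. Since $R(A)>0$, the left side of \eqref{eq_key} is a convex function of the uniform probability vector on $Y_i$. Averaging with the weights $|Y_i|/|Y'|$ shows that \eqref{eq_key} also holds for $Y'$. Letting $n\to\infty$, we find
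\[
\frac{\kappa^2}{16\pi^2}+\kappa\le\frac32\kappa,
\]
that is, $\kappa\le8\pi^2$.

\emph{Step 4: the largest eigenvalue.} Let $A\in\cL_n$, and write $R(A)$ as the Gram matrix of vectors $\phi_1,\dots,\phi_n$. There is a unit vector $z$ such that $\lmax(R(A))=\sum_kt_k^2$, where $t_k=\ip z{\phi_k}$. After changing signs and relabeling, which preserves $\cL_n$, we may assume $t_1\ge\dots\ge t_n\ge0$. Then
\[
t_k\le\Big\langle z,\frac{\phi_1+\dots+\phi_k}k\Big\rangle\le\sqrt{\mu(k)} .
\]
Consequently $\lmax(R(A))\le\sum_{k\le n}\mu(k)\le(8\pi^2+o(1))\,n/\log^2n$.
\end{proof}

{\it Remarks:}
\begin{enumerate}
\item The proof shows that $\mu(n)\sim8\pi^2/\log^2n$. The same asymptotic formula thus holds for the supremum over $\cL_n$ of the mean correlation, and of the smallest correlation.
\item Theorem \ref{th_main} and Corollary \ref{cor_corr} show that standardizing the variables matters. For large $n$, the matrices of Theorem \ref{th_lower} retain positive definiteness at every level, but every correlation matrix with no ties which is sufficiently close to theirs loses it at some level.
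\item We have not closed the gap in Corollary \ref{cor_corr}. In particular, we do not know whether the bound in Theorem \ref{th_sparse}(1) can be replaced by a power of $2/\eta$.
\end{enumerate}

\end{document}
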